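# The Cost of Multi-Parameter Tuning in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the ridge parameter of kernel regression is known to cost only a constant multiple of the noise variance. The proof needs commuting smoothers, so it does not cover a kernel bandwidth or a second penalty. We determine the minimax cost in both cases. For the Gaussian kernel with $b$ bandwidths on $n$ points it is $\Theta(b\log\log n)$, whatever the input dimension, when the signal and the parameter ranges are polynomially bounded. For a sum of $d\ge2$ quadratic penalties it is $\Theta(d\log\log n)$. The upper bounds come from viewing the regularizers as a multi-filtration and studying it along straight lines.

## 1 Introduction

Kernel ridge regression, smoothing splines and Gaussian process regression are linear in the response once their hyperparameters are fixed. In practice, the hyperparameters are chosen from the same data. The price of this choice is the *regret*: the expected sum of squared errors of the tuned estimator minus that of the best fixed choice.

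For one ridge parameter, the regret is well understood. The smoothing matrices commute and are totally ordered. Li [16] and Kneip [14] used this structure to analyze Mallows' criterion. Bellec and Yang [5] asked how the worst-case regret grows with the number of candidates and with the oracle risk. They proved that it is bounded by a constant times the noise variance.

Most kernel methods have more than one hyperparameter, the standard example being the bandwidth and the ridge of a Gaussian kernel. The smoothers are then neither commuting nor totally ordered. Discretizing $d$ parameters finely enough and aggregating the candidates gives regret $O(d\log n)$. *Is tuning still free with several parameters, and if not, what does it cost?*

**Our contribution.** We answer this question for fixed designs and Gaussian noise of known variance, normalized to one. Consider the Gaussian kernel with $b$ bandwidths and a ridge parameter, all ranging over $[1/n,n]$, and signals of norm at most $n$. We show that Q-aggregation has regret
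$$O(b\log\log n)$$
for every design in every dimension. Conversely, for $b\le n^{1/3}$ there is a design on which every estimator has worst-case regret $\Omega(b\log\log n)$. In particular, tuning one bandwidth on the real line is not free.

We prove the same two bounds for sums of quadratic penalties. More generally, the upper bound applies to kernels or penalties that are analytic and monotone in their parameters, and neither hypothesis can be dropped. We also show that Mallows' criterion is asymptotically optimal once the oracle risk is large compared with this iterated logarithm.

Our method adapts the idea behind the multi-parameter persistence kernel of Corbet, Fugacci, Kerber, Landi and Wang [8]. Two comparable parameter values determine a line, and along that line a multi-filtration becomes a one-parameter filtration. They apply one-parameter tools on each such *slice* and control the result on a subdivision into boxes. We make the same reduction with a different one-parameter tool. Monotonicity along a slice keeps the poles of the smoother at distance $1/\mathrm{polylog}(n)$ from the real axis. The Taylor expansions along all slices through the corner of a box then form a single polynomial of polylogarithmic degree. The regret depends only on the logarithms of this degree and of the number of boxes.

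**Related work.** The closest result is that of Bellec and Yang [5], who also obtain regret $O(1+\log q)$ for a union of $q$ ordered families. This compares the estimator with the best of $q$ prescribed bandwidths and gives no bound for a continuum. For $M$ arbitrary smoothers, Bellec [4] proves the optimal bound $O(\log M)$. Both papers use Q-aggregation [9]. We take the estimator and its deterministic analysis from them.

Arlot and Bach [2] treat finite families and the ridge path. Solnon, Arlot and Bach [18] treat finite or jointly diagonalizable multi-task families. Their remainders contain powers of $\log n$. Gu and Ma [12] and Kim and Huo [13] give asymptotic results for spline models with several smoothing parameters. Barnhard [3] studies unbiased risk minimization over a compact continuum under polynomial envelope conditions. To our knowledge, the literature contains neither an $o(\log n)$ regret bound nor a diverging lower bound for bandwidth tuning on arbitrary designs.

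## 2 Preliminaries

Throughout, $n\ge16$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order.

**Linear smoothers.** We observe $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. A *smoother* is a symmetric matrix with $0\preceq A\preceq I$. Its loss, risk and Mallows criterion are
$$L(A)=\|Ay-\mu\|^2,\qquad R(A)=\|(I-A)\mu\|^2+\operatorname{tr}A^2,\qquad \mathrm{CL}(A)=\|y-Ay\|^2+2\operatorname{tr}A .$$
A kernel matrix $G\succeq0$ gives the *kernel smoother* $I-W^{-1}$, where $W=I+G$. A design matrix $X$ and a penalty $S\succeq0$ give the *penalty smoother* $XW^{-1}X^T$, where $W=X^TX+S$ is assumed invertible.

**Tuning rules.** Let $A(u)$ be a continuous family of smoothers on a closed axis-parallel cube $Q\subset\mathbb R^d$. Let $\Theta\subseteq Q$ be closed and non-empty, for instance $Q$ itself or a grid. The *oracle risk* is $R^*=\min_{u\in\Theta}R(A(u))$, attained at $A^*=A(u^*)$.

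Mallows' rule selects a minimizer $\hat u\in\Theta$ of $\mathrm{CL}(A(u))$. Q-aggregation minimizes
$$\Psi(w)=\tfrac12\mathrm{CL}(A_w)+\tfrac12\int \mathrm{CL}(A(u))\,dw(u),\qquad A_w=\int A(u)\,dw(u),$$
over probability measures $w$ on $\Theta$, and returns $A_{\hat w}y$ for a minimizer $\hat w$.

**Multi-filtrations.** We order $\mathbb R^d$ coordinatewise. Let $W(z)$ be a holomorphic matrix function on the set of $z\in\mathbb C^d$ at $\ell_\infty$-distance less than $1$ from $Q$. We call $W$ an *analytic multi-filtration of height* $\lambda\ge1$ if it has two properties:

- *Monotonicity.* At real points, $W$ is real, symmetric and positive definite, and $u\le v$ implies $W(u)\preceq W(v)$.
- *Boundedness.* For $q\in Q$ and $\|z-q\|_\infty<1$, we have $\|W(q)^{-1/2}W(z)W(q)^{-1/2}\|\le e^\lambda$.

**Slices.** A *slice* is a line $\zeta\mapsto q+\zeta a$ with $q\in Q$ and $a\in[0,1]^d$. For $\kappa\ge2$, a family of smoothers is *$\kappa$-regular* if:

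- $Q$ has side at most $\kappa$, and $A$ is real-analytic near $Q$;
- for every slice, $\zeta\mapsto A(q+\zeta a)$ extends holomorphically to the disc $|\zeta|<1/\kappa$, with norm at most $e^\kappa$.

**The two-constants theorem.** Let $g$ be holomorphic on the unit disc, with $|g|\le m_1$ everywhere and $|g|\le m_0\le m_1$ on the real diameter. Then
$$|g(z)|\le m_0\,(m_1/m_0)^{4|z|/3}.\tag{1}$$
This is the two-constants theorem [17] on a half-disc. The harmonic measure of its circular arc is $\frac2\pi\left|\arg\frac{1+z}{1-z}\right|\le\frac4\pi\arctan|z|\le\frac43|z|$. Testing against unit vectors extends (1) to matrix functions.

## 3 Stability along slices

We begin with the one-parameter estimate. Cauchy's inequality alone would give it on a disc of radius about $e^{-\lambda}$. The bound on the negative axis, which monotonicity will supply, enlarges the radius to about $\lambda^{-2}$.

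**Lemma 1.** *Let $F$ be a holomorphic matrix function on the unit disc with $F(0)=I$ and $\|F\|\le e^\lambda$, where $\lambda\ge1$. If $\|F\|\le1$ on $(-1,0]$, then $F(\zeta)$ is invertible and $\|F(\zeta)^{-1}\|\le2$ for $|\zeta|\le1/(24\lambda^2)$.*

*Proof.* Applying (1) to $z\mapsto F(-z^2)$ gives $\|F(\zeta)\|\le\exp(\frac43\lambda\sqrt{|\zeta|})$. Hence $\|F-I\|\le3$ on the disc of radius $1/(4\lambda^2)$. By the Schwarz lemma, $\|F(\zeta)-I\|\le12\lambda^2|\zeta|$ there. This is at most $1/2$ on the stated disc. ∎

**Theorem 2.** *Let $W$ be an analytic multi-filtration of height $\lambda$ on a cube of side $\ell$. A family of kernel or penalty smoothers given by $W$ is $\max(\ell,24\lambda^2)$-regular.*

*Proof.* Fix a slice and put $F(\zeta)=W(q)^{-1/2}W(q+\zeta a)W(q)^{-1/2}$. For $\zeta\in(-1,0]$ we have $q+\zeta a\le q$, so $0\preceq F(\zeta)\preceq I$. Lemma 1 therefore applies, and
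$$W(q+\zeta a)^{-1}=W(q)^{-1/2}F(\zeta)^{-1}W(q)^{-1/2}.$$
In the kernel case $\|W(q)^{-1/2}\|\le1$, and in the penalty case $\|XW(q)^{-1/2}\|\le1$. In both cases the smoother has norm at most $3$ on the disc of Lemma 1. ∎

**Sums of penalties or kernels.** Let $W(u)=S_0+\sum_{j=1}^de^{u_j}S_j$ be invertible, with all $S_j\succeq0$. This family is monotone. For $\|z-q\|_\infty<1$, the Cauchy–Schwarz inequality gives
$$|v^*W(z)v'|\le e\,\|W(q)^{1/2}v\|\,\|W(q)^{1/2}v'\|.$$
So the height is $1$, whatever the matrices are.

**Radial kernels.** Let $x_1,\dots,x_n\in\mathbb R^D$. Split the coordinates into $b$ groups of sizes $D_j$, and write $x^j$ for the $j$-th group of $x$. Consider
$$G_{ik}=t\,\varphi\Big(\sum_{j=1}^b\gamma_j\|x_i^j-x_k^j\|^2\Big),\qquad \varphi(s)=\int e^{-sr}\,d\nu(r),\tag{2}$$
where $\nu$ is a probability measure on $(0,\infty)$. Here $1/t$ is the ridge parameter and the $\gamma_j^{-1/2}$ are the bandwidths. The Gaussian, Matérn and rational quadratic kernels have this form.

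Use the coordinates $u_j=\log\gamma_j$ and $u_0=\log t-\sum_jD_ju_j/2$. The Fourier transform of $\gamma^{D_j/2}e^{-r\gamma\|x^j\|^2}$ is $(\pi/r)^{D_j/2}e^{-\|\omega\|^2/(4r\gamma)}$, which increases with $\gamma$. Hence $I+G$ is monotone in $u$.

Let $N\ge n$. The range $t,\gamma_j\in[1/N,N]$ lies in a centered cube of side $O(D\log N)$. Since $|\varphi|\le1$ on the right half-plane, the height on this cube is $O(D^2\log N)$. The family is therefore $(D\log N)^{C}$-regular.

## 4 The Gaussian kernel in arbitrary dimension

The last bound would contribute $\log D$ to the regret, which is no gain when $D$ is a power of $n$. For the Gaussian kernel we remove the dependence on $D$.

**Theorem 3.** *Let $\varphi(s)=e^{-s}$ in (2), and let $\Lambda\ge\log n$. In the coordinates $(\log t,\log\gamma_1,\dots,\log\gamma_b)\in[-\Lambda,\Lambda]^{b+1}$, the kernel smoothers are $C\Lambda^6$-regular for every design.*

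*Proof.* Fix a slice, and rescale the groups so that all $\gamma_j=1$ at its base point. Put $r_{ik}=\|x_i-x_k\|$. Along the slice, $W(\zeta)=I+G(\zeta)$ with
$$G_{ik}(\zeta)=te^{a_0\zeta}\exp\Big(-\sum_je^{a_j\zeta}\|x_i^j-x_k^j\|^2\Big),\qquad t\le e^\Lambda .$$
For $|\zeta|<1$ we have $\operatorname{Re}e^{a_j\zeta}\ge e^{-1}\cos1>1/6$, so
$$|G_{ik}(\zeta)|\le e^{\Lambda+1}e^{-r_{ik}^2/6}.\tag{3}$$
Set $\rho=144\Lambda^{3/2}$ and $w=1/(864\rho^4)$. We invert $W$ on balls of radius $\rho$, show that the local inverses decay, and patch them together.

*Local inverses.* Fix $k$ and translate $x_k$ to the origin. Let $W_k$ be the principal submatrix of $W$ on $B_k=\{i:r_{ik}\le\rho\}$. Let $T(\zeta)$ be diagonal with entries $\exp(\sum_je^{a_j\zeta}\|x_i^j\|^2)$ for $i\in B_k$. Then
$$V:=TW_kT=T^2+te^{a_0\zeta}\Big[\exp\Big(2\sum_je^{a_j\zeta}\langle x_i^j,x_{i'}^j\rangle\Big)\Big]_{i,i'}.$$
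By the Schur product theorem, the bracket is a power series in the $e^{a_j\zeta}$ with positive semidefinite coefficients (compare [19]). So for real $\zeta$, the matrix $V$ is increasing in $\zeta$, and $V\succeq T^2\succeq I$. On the unit disc,
$$\|V\|\le(1+ne^{\Lambda+1})e^{2e\rho^2}\le e^{6\rho^2}.$$
Lemma 1 applies to $F=V(0)^{-1/2}VV(0)^{-1/2}$ with $\lambda=6\rho^2$, and gives $\|F^{-1}\|\le2$ for $|\zeta|\le w$. Moreover $\|T(0)V(0)^{-1/2}\|\le1$ and $\|T(\zeta)T(0)^{-1}\|\le e^{2w\rho^2}\le2$. Since $W_k^{-1}=TV^{-1}T$, we obtain
$$\|W_k(\zeta)^{-1}\|\le8\qquad(|\zeta|\le w).\tag{4}$$

*Decay.* We use the conjugation method of Combes and Thomas [7]. Let $\zeta\in(-1,1)$ be real. Define $\tilde x_i$ by scaling group $j$ of $x_i$ by $e^{a_j\zeta/2}$, so that $\|\tilde x_i-\tilde x_k\|\ge r_{ik}/2$. Then
$$W_k=I+t'\,\mathbb E[vv^*],\qquad v_i=e^{\mathrm i\langle\omega,\tilde x_i\rangle},\quad\omega\sim\mathcal N(0,2I_D),\quad t'\le e^{\Lambda+1}.$$
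Take $\beta\in\mathbb R^D$ with $\|\beta\|^2=1/(4\Lambda)$, and let $E=\operatorname{diag}(e^{\langle\beta,\tilde x_i\rangle})$. Completing the square in each entry gives
$$EW_kE^{-1}=I+t'e^{\|\beta\|^2/4}\,\mathbb E\big[e^{-\mathrm i\langle\omega,\beta\rangle/2}vv^*\big].$$
The real part of the phase is negative only if $|\langle\omega,\beta\rangle|>\pi$, which has probability at most $2e^{-\pi^2\Lambda}$. Also $\|v\|^2\le n\le e^\Lambda$ and $\Lambda\ge2$. So the Hermitian part of $EW_kE^{-1}$ is at least $I/2$, and $\|EW_k^{-1}E^{-1}\|\le2$.

Pointing $\beta$ along $\tilde x_i-\tilde x_k$ yields $|(W_k^{-1})_{ik}|\le2e^{-r_{ik}/(4\sqrt\Lambda)}$ for real $\zeta$. We combine this with (4) through (1), rescaled to the disc of radius $w$:
$$|(W_k(\zeta)^{-1})_{ik}|\le8e^{-r_{ik}/(12\sqrt\Lambda)}\qquad(|\zeta|\le w/2).\tag{5}$$

*Patching.* Let $|\zeta|\le w/2$. Define $P$ by taking its $k$-th column from $W_k^{-1}$ and padding with zeros. For $i\in B_k$, the entry $(WP-I)_{ik}$ vanishes. For $i\notin B_k$, it equals $\sum_{i'\in B_k}G_{ii'}P_{i'k}$.

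In each summand, $r_{ii'}\ge\rho/2$ or $r_{i'k}\ge\rho/2$. By (3) and (5), the summand has modulus at most $8e^{\Lambda+1}e^{-6\Lambda}$. Hence
$$\|WP-I\|\le8n^2e^{1-5\Lambda}\le1/2.$$
Thus $W$ is invertible, with $\|W^{-1}\|\le2\|P\|\le16\sqrt n$. The theorem follows with $\kappa=2/w$. ∎

## 5 Approximability and regret

We now turn regularity into a statistical guarantee.

**Theorem 4.** *Consider a $\kappa$-regular family with $d$ parameters, and put*
$$\Delta=d\log\big(\kappa+\log(n+\|\mu\|)\big).$$
*For $x\ge1$ and $\Gamma=\Delta+x$, each of the following holds with probability at least $1-e^{-x}$:*

1. *$L(A_{\hat w})\le L(A^*)+C\Gamma$.*
2. *Both $L(A(\hat u))$ and $\min_{u\in\Theta}L(A(u))$ are within $C(\sqrt{R^*\Gamma}+\Gamma)$ of $R^*$.*

*In particular, $\mathbb EL(A_{\hat w})\le R^*+C\Delta$. If $R^*/\Delta\to\infty$, then $L(A(\hat u))/\min_\Theta L(A(u))\to1$ in probability.*

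Neither rule needs to know $\kappa$ or $\|\mu\|$. Sections 3 and 4 give the following cases.

**Corollary 5.** *Let $N\ge\max(n,\|\mu\|)$, and let all weights, or $t$ and all $\gamma_j$, range over $[1/N,N]$. Then the regret of Q-aggregation is at most:*

- *$Cb\log\log N$ for the Gaussian kernel with $b$ bandwidths, in any dimension;*
- *$Cd\log\log N$ for a weighted sum of $d$ penalties or $d$ kernels;*
- *$Cb(\log\log N+\log D)$ for any radial kernel (2).*

The proof of Theorem 4 occupies the rest of this section, apart from a chaining argument given in Appendix A.

**Boxes.** We first replace the family by polynomial pieces. They are used only in the analysis.

**Lemma 6.** *There is a set $\mathcal P$ of real symmetric matrices of norm at most $2$ with two properties.*

1. *Every $A(u)$ is within $1/(n+\|\mu\|^2)$ of a member of $\mathcal P$.*
2. *Let $v\in\mathbb R^n$ and $\delta\in(0,1]$. Every subset of $\{Pv:P\in\mathcal P\}$ that lies in a ball of radius $\rho$ contains a $\delta\rho$-net of size at most $(2/\delta)^{C\Delta}$.*

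*Proof.* Divide $Q$ into at most $(3\kappa^2)^d$ boxes of side at most $1/(2\kappa)$. For a box with upper corner $q$, let $P_q$ be the Taylor polynomial of $A$ at $q$ of total degree $m$.

A point $u$ of the box equals $q-a/(2\kappa)$ for some $a\in[0,1]^d$, so $u$ and $q$ lie on a slice. On that slice, $P_q$ restricts to the Taylor polynomial of $\zeta\mapsto A(q+\zeta a)$. By Cauchy's inequality, the $i$-th Taylor coefficient of this function has norm at most $e^\kappa\kappa^i$. Hence
$$\|A(u)-P_q(u)\|\le e^\kappa2^{-m}.$$
Choose $m=O(\kappa+\log(n+\|\mu\|))$ to make this at most $1/(n+\|\mu\|^2)$. Let $\mathcal P$ consist of all $P_q(u)$ with $u$ in the box of $q$. This gives the first property and the norm bound.

For the second property we use a rank argument of the kind surveyed by Alon [1]. Let $z_1,\dots,z_M$, with $M\ge2$, be $\delta\rho$-separated points of the form $P_q(u)v$, for a single $q$, in a ball of radius $\rho$. Put
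$$p_i(z)=\Big(1-\frac{\|z-z_i\|^2}{4\rho^2}\Big)^k,\qquad k=\lceil4\delta^{-2}\log M\rceil .$$
Then $p_i(z_i)=1$, and $0\le p_i(z_j)\le1/M$ for $j\ne i$. The matrix $(p_i(z_j))$ is strictly diagonally dominant, so the polynomials $u\mapsto p_i(P_q(u)v)$ are linearly independent. They have degree at most $2km$, which gives $M\le\binom{2km+d}{d}$. With $h=(\log M)/d$, this implies
$$h\le1+\log\frac{m(3+8h)}{\delta^2}.$$
Since $\log(3+8h)\le h/2+2$, we get $h\le6+2\log m+4\log(1/\delta)$. A maximal separated set is a net, and summing over the boxes finishes the proof. ∎

**Deviations.** Let $(A_0,v_0)$ be either $(0,\mu)$ or $(A^*,0)$. For a symmetric matrix $A$, define
$$f_A=(A-A_0)y-v_0,\qquad s_A^2=\mathbb E\|f_A\|^2,$$
$$X_A=\langle\varepsilon,f_A\rangle-\operatorname{tr}(A-A_0),\qquad Y_A=\|f_A\|^2-s_A^2 .$$

**Lemma 7.** *Fix $\eta\in(0,1]$. With probability at least $1-e^{-x}$, every $A=A(u)$ with $u\in Q$ satisfies*
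$$|X_A|+|Y_A|\le\eta s_A^2+C\Gamma/\eta .$$

Appendix A derives this from Lemma 6.

**Analysis.** *Proof of Theorem 4.* For the first claim take $(A_0,v_0)=(A^*,0)$. We recall the argument of [4, 5]. For $\theta\in(0,1)$,
$$\Psi\big((1-\theta)\hat w+\theta\delta_{u^*}\big)=(1-\theta)\Psi(\hat w)+\theta\,\mathrm{CL}(A^*)-\tfrac12\theta(1-\theta)\|(A_{\hat w}-A^*)y\|^2 .$$
The left side is at least $\Psi(\hat w)$. Letting $\theta\to0$ gives $\Psi(\hat w)\le\mathrm{CL}(A^*)-\frac12\|(A_{\hat w}-A^*)y\|^2$. We also have $\Psi(\hat w)=\mathrm{CL}(A_{\hat w})+\frac12\int\|(A(u)-A_{\hat w})y\|^2d\hat w$. Together these give
$$\mathrm{CL}(A_{\hat w})\le\mathrm{CL}(A^*)-\tfrac12\int\|f_{A(u)}\|^2d\hat w .$$
Now $\mathrm{CL}(A)-\mathrm{CL}(A^*)=L(A)-L(A^*)-2X_A$, and $X_A$ is affine in $A$. Therefore
$$L(A_{\hat w})-L(A^*)\le\sup_{A=A(u)}\big(2X_A-\tfrac12Y_A-\tfrac12s_A^2\big).$$
Lemma 7 with $\eta=1/4$ bounds the right side by $C\Gamma$.

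For the second claim take $(A_0,v_0)=(0,\mu)$. Then $s_A^2=R(A)$, and
$$L(A)=R(A)+Y_A,\qquad \mathrm{CL}(A)=\|\varepsilon\|^2+R(A)+Y_A-2X_A .$$
Apply Lemma 7 with $\eta=\min(1/6,\sqrt{\Gamma/R^*})$. Comparing the criterion at $\hat u$ and $u^*$ gives
$$(1-2\eta)R(A(\hat u))\le(1+2\eta)R^*+C\Gamma/\eta .$$
It follows that $L(A(\hat u))\le R^*+C(\eta R^*+\Gamma/\eta)$. On the same event, $\min_\Theta L(A(u))\ge(1-\eta)R^*-C\Gamma/\eta$. The claim follows from $\eta R^*+\Gamma/\eta\le2\sqrt{R^*\Gamma}+6\Gamma$.

The last two statements follow by integrating the first claim over $x$ and by taking $x=\sqrt{R^*}$ in the second. ∎

## 6 Tightness

The iterated logarithm cannot be avoided by any estimator. We start with a standard Bayes bound.

**Lemma 8.** *Let $M\ge2$ and $\tau=\sqrt{\log M}$. Let $v_{j,i}$, for $j\le b$ and $i\le M$, be orthonormal vectors, all orthogonal to a subspace $U$. Consider the means*
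$$\mu=\mu_0+\xi+\tau\sum_{j=1}^bv_{j,J_j},\qquad J\in\{1,\dots,M\}^b,$$
*where $\mu_0$ is fixed and $\xi\in U$ has coordinates in $[-M,M]$ in a fixed orthonormal basis. Every estimator has risk at least $(1-\pi^2/M^2)\dim U+cb\log M$ at one of these means.*

*Proof.* Give the $J_j$ and the coordinates of $\xi$ independent priors, so that the Bayes risks add. For a coordinate of $\xi$, use the squared-cosine density on $[-M,M]$, which has Fisher information $\pi^2/M^2$. By the van Trees inequality [11], its Bayes risk is at least $(1+\pi^2/M^2)^{-1}\ge1-\pi^2/M^2$.

Take $J_j$ uniform. The best guess of $J_j$ maximizes $\langle y-\mu_0,v_{j,i}\rangle$. It fails if the noise is non-positive at $J_j$ and exceeds $\tau$ at another index. A standard Gaussian exceeds $\tau$ with probability at least $ce^{-\tau^2}=c/M$, so the failure probability is at least a constant. An estimate at distance less than $\tau/\sqrt2$ from $\tau v_{j,J_j}$ identifies $J_j$. Hence each $j$ contributes at least $c\tau^2$. ∎

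**Theorem 9.** *Let $n$ be sufficiently large, and let all hyperparameters range over $[1/n,n]$.*

1. *For $1\le b\le n^{1/3}$, there are $n$ points in $\mathbb R^b$ with the following property. For the Gaussian kernel with one bandwidth per coordinate, every estimator has regret at least $cb\log\log n$ at some $\mu$ with $\|\mu\|^2\le n$.*
2. *For $2\le d\le n^{1/3}$, there are a design matrix and $d$ penalties for which every estimator has regret at least $cd\log\log n$ at some $\mu$ with $\|\mu\|^2\le n$.*

The first construction rests on the following observation. Interpolating two equal values with Gaussians produces a slope at the data points, and this slope is appreciable only when the bandwidth is comparable to their distance. Different bandwidths therefore make different predictions at nearly the same variance.

*Proof.* Put $M=\lfloor\sqrt{\log n}\rfloor$, so that $M^{CM}=n^{o(1)}$. All estimates below are uniform in $J$ and $\xi$.

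*The design.* Set
$$\psi(s)=\frac{2s}{1+e^s},\qquad H=n^{1/4},\qquad t=n^{3/8},\qquad\delta=\frac{\sqrt2\,\tau}{H\psi(1)}.$$
For $j\le b$ and $i\le M$, let cluster $(j,i)$ be a translate of the three points $M^{-i/2}\{0,\delta,1\}e_j$. Place all remaining points at one further location.

As the clusters move apart, the risks at the finitely many parameter values used below converge to those of the block-diagonal kernel matrix, uniformly over bounded $\mu$. So we may treat the kernel matrix as block diagonal.

Let $v_{j,i}=(-1,1,0)/\sqrt2$ on cluster $(j,i)$. Let $U$ be spanned by the orthogonal complements of the $v_{j,i}$ within their clusters, together with the constant vector on the remaining points. Thus $\dim U=2Mb+1$. Let $\mu_0$ equal $H$ on the clusters and $0$ elsewhere. All means of Lemma 8 then satisfy $\|\mu\|^2\le n^{5/6+o(1)}\le n$.

Given such a mean, choose $\gamma_j=M^{J_j}$. On cluster $(j,i)$ the kernel is $te^{-s(x-x')^2}$ for $x,x'\in\{0,\delta,1\}$, where $s=M^{J_j-i}$. Both $s$ and $1/s$ are at most $n^{o(1)}$.

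*The variance.* The smallest eigenvalue of this block is at most
$$v_{j,i}^TGv_{j,i}\le ts\delta^2\le n^{-1/8+o(1)}.$$
The block of the remaining points has rank one. Hence $\operatorname{tr}A^2\le\dim U+o(b)$.

*The bias.* On the cluster,
$$\mu=\big(m_0,\;m_0+\sqrt2\,\tau\mathbf 1_{i=J_j},\;m_1\big),\qquad m_0,m_1=H+O(M).$$
Let $g(x)=\alpha_0e^{-sx^2}+\alpha_1e^{-s(x-1)^2}$ satisfy $g(0)=m_0$ and $g(1)=m_1$. Solving this system shows that each $\alpha_l$ equals $H/(1+e^{-s})$ up to an error $O(M/(1-e^{-s}))\le n^{o(1)}$.

We have $g'(0)=2se^{-s}\alpha_1$ and $|g''|\le2s(|\alpha_0|+|\alpha_1|)$. Taylor's formula gives
$$g(\delta)=m_0+\sqrt2\,\tau\,\frac{\psi(s)}{\psi(1)}+O(n^{-1/4+o(1)}).$$
If $i=J_j$, then $s=1$. Otherwise $\psi(s)\le\min(s,4/s)\le4/M$. In both cases, on the cluster,
$$\mu=Gz+r,\qquad z=(\alpha_0,0,\alpha_1)/t,\qquad\|z\|\le n^{-1/8+o(1)},\qquad\|r\|=O(\tau/M).$$
Since $(I-A)G=A$, the bias on the cluster is at most $\|z\|+\|r\|$. On the remaining points it is at most $M/t$. The total squared bias is therefore $o(b)$.

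We conclude that $R^*\le\dim U+o(b)$. By Lemma 8, the regret at one of the means is at least $cb\log M-o(b)$. This proves the first claim.

*Penalties.* Put $b=\lfloor d/2\rfloor$, adding a zero penalty if $d$ is odd. Let $X$ have orthonormal columns $v_{j,i}$, and take $U=\{0\}$ and $\mu_0=0$. Give block $j$ the two penalties $\operatorname{diag}(M^{2i})$ and $\operatorname{diag}(M^{-2i})$.

With weights $M^{-2J_j-1}$ and $M^{2J_j-1}$, the total penalty is $2/M$ at $i=J_j$ and at least $M$ elsewhere. Thus $R^*\le(1+o(1))b$, while Lemma 8 gives risk at least $cb\log M$. ∎

The same argument shows that Theorem 2 needs both monotonicity and analyticity. Take $X=I_n$ and either of the penalties
$$\operatorname{diag}\big(n^3(u-i/n)^2\big),\qquad \operatorname{diag}\big(n^2(u_1-i/n)_++n^2(u_2+i/n)_+\big),$$
with parameters in $[-1,1]$. The first is analytic and polynomially bounded, and the second is monotone and Lipschitz. At $u=J/n$ and $u=(J/n,-J/n)$ respectively, the penalty is $0$ at $i=J$ and at least $n$ elsewhere. So $R^*\le2$ for $\mu=\sqrt{\log n}\,e_J$, and Lemma 8 with $M=n$ gives regret $\Omega(\log n)$.

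## 7 Conclusions and future developments

For polynomially bounded signals and parameter ranges, the worst-case cost of each Gaussian bandwidth, and of each quadratic penalty after the first, is of order $\log\log n$ times the noise variance. The constant regret of ridge tuning therefore does not extend to these families, but the cost is exponentially smaller than the bound obtained by discretization.

Several questions remain. Our lower bound for the Gaussian kernel uses a design with many scales, and tuning might be free on quasi-uniform designs. We do not know whether the term $\log D$ is needed for other radial kernels. We have not proved that the remainder for Mallows' rule is sharp, and we have not treated unknown noise variance or out-of-sample risk. Finally, Q-aggregation on a grid is a convex quadratic program, but a fine grid grows exponentially with $d$.

## Appendix A: Details on the Proof of Theorem 4

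**Overview.** It remains to prove Lemma 7. We first bound the two processes on the part of $\mathcal P$ where $s_P\le s$. We then remove this restriction and return to the original family. The treatment of the quadratic terms follows the decoupling argument of Krahmer, Mendelson and Rauhut [15]. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, with $p\ge1$.

Let $\mathcal B=\{P-A_0:P\in\mathcal P,\ s_P\le s\}$. Its members have norm at most $3$. For $B=P-A_0$ and $g=B\mu-v_0$, we have $s_P^2=\operatorname{tr}B^2+\|g\|^2$ and
$$X_P=(\varepsilon^TB\varepsilon-\operatorname{tr}B)+\langle\varepsilon,g\rangle,\qquad Y_P=(\varepsilon^TB^2\varepsilon-\operatorname{tr}B^2)+2\langle\varepsilon,Bg\rangle .$$

**Linear terms.** Fix $v,v'\in\mathbb R^n$, put $\rho=\sup_{B\in\mathcal B}\|Bv-v'\|$, and consider
$$V_1=\{Bv-v':B\in\mathcal B\},\qquad V_2=\{B(Bv-v'):B\in\mathcal B\}.$$
By Lemma 6, $V_1$ contains a $\delta\rho$-net of size $(2/\delta)^{C\Delta}$. For each point $z$ of this net, the set $\{Bz:B\in\mathcal B\}$ lies in a ball of radius $3\rho$. By Lemma 6 again, it has a $3\delta\rho$-net of that size. The union of these nets is a $6\delta\rho$-net for $V_2$.

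Dudley's entropy bound [10] and Gaussian concentration [6] now give
$$\Big\|\sup_{z\in V_1\cup V_2}|\langle\varepsilon,z\rangle|\Big\|_p\le C\rho\sqrt{\Delta+p}.\tag{6}$$
With $(v,v')=(\mu,v_0)$, this bounds both linear terms by $Cs\sqrt{\Delta+p}$.

**Quadratic terms.** Let $Z$ be the supremum of $|\varepsilon^TK\varepsilon-\operatorname{tr}K|$ over $K\in\{B,B^2:B\in\mathcal B\}$. It has finite moments. For an independent copy $\varepsilon'$ of $\varepsilon$,
$$\varepsilon^TK\varepsilon-\varepsilon'^TK\varepsilon'=(\varepsilon+\varepsilon')^TK(\varepsilon-\varepsilon').$$
Jensen's inequality and rotation invariance therefore give $\|Z\|_p\le2\|\sup_K|\varepsilon^TK\varepsilon'|\|_p$.

Apply (6) conditionally on $\varepsilon'$, with $(v,v')=(\varepsilon',0)$. Since $\sup_B\|B\varepsilon\|^2\le s^2+Z$, we obtain
$$\|Z\|_p\le C\sqrt{\Delta+p}\,\Big\|\sup_B\|B\varepsilon'\|\Big\|_p\le C\sqrt{\Delta+p}\,\sqrt{s^2+\|Z\|_p}.$$
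Solving this gives $\|Z\|_p\le C(s\sqrt{\Delta+p}+\Delta+p)$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$\sup_{P\in\mathcal P:\,s_P\le s}(|X_P|+|Y_P|)\le C\big(s\sqrt{\Delta+p}+\Delta+p\big).\tag{7}$$

**All scales.** Apply (7) with $s^2=2^i\Gamma/\eta^2$ and $p=x+i+2$, for every integer $i\ge0$. The failure probabilities sum to less than $e^{-x}/2$.

Given $P$, take the least $i$ with $s_P^2\le2^i\Gamma/\eta^2$. Since $\Delta+p\le(i+3)\Gamma$,
$$|X_P|+|Y_P|\le\frac{C\Gamma}{\eta}\big(2^{i/2}\sqrt{i+3}+i+3\big)\le\frac\Gamma\eta\,(2^{i-1}+C)\le\eta s_P^2+\frac{C\Gamma}\eta .$$
The last step uses the minimality of $i$ when $i\ge1$.

**The original family.** With probability at least $1-e^{-x}/2$, we have $\|\varepsilon\|^2\le C(n+x)$. Given $A=A(u)$, choose $P$ as in the first part of Lemma 6. Replacing $P$ by $A$ changes each of $X$, $Y$ and $s^2$ by at most
$$C\|A-P\|\,\big(n+\|\mu\|^2+\|\varepsilon\|^2\big)\le C\Gamma .$$
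This proves Lemma 7. ∎
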